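\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{An Approximate Possibility Result for Housing Markets with Fractional Endowments and Strict Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In housing markets with fractional endowments, individual rationality, weak strategyproofness and efficiency with respect to stochastic dominance are incompatible, even for strict preferences (Aziz, 2015). We show that for strict preferences this theorem has no approximate version. In every market and for every $\eps>0$, some mechanism is exactly weakly strategyproof and is always within $\eps$ of an individually rational and efficient assignment. If every agent owns a positive share of every house, the mechanism is also exactly individually rational. Two lower bounds complement the construction. In a market with two agents and $m$ fractionally supplied houses, an exactly efficient and weakly strategyproof mechanism can guarantee only a $\Theta(1/m)$ fraction of the endowments. If indifferences are allowed, the error $\eps$ cannot in general be less than $1/8$.
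\end{abstract}

\begin{keyword}
Housing markets \sep Fractional endowments \sep Stochastic dominance \sep Convex strategyproofness

\emph{JEL}: C78, D47, D82
\end{keyword}

\end{frontmatter}

\section{Introduction}

In a housing market, agents own houses and exchange them without money. A mechanism for such a market should leave nobody worse off than with her endowment, should exhaust the gains from trade, and should not reward false reports. When each agent owns one house and preferences are strict, Top Trading Cycles \cite{ShSc} is the only deterministic mechanism that does all three \cite{Ma}.

Time-shares and lotteries lead to markets in which agents own fractions of houses and compare allocations by stochastic dominance (SD). Individually rational and efficient mechanisms for these markets were designed by Athanassoglou and Sethuraman \cite{AtSe} and by Yu and Zhang \cite{YuZh}. Incentives are the obstacle. Following impossibility results that involve fairness or full strategyproofness \cite{AtSe,Yil}, Aziz \cite{Aziz} proved that no individually rational and efficient mechanism is even \emph{weakly} strategyproof: some agent can obtain, by lying, an allocation that dominates her truthful one. The theorem does not say how much individual rationality or efficiency has to be given up. One would like to strengthen it by finding a market and an $\eps>0$ for which the two axioms cannot be met even up to an error of $\eps$.

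We show that, for strict preferences, there is no such market. If all endowment shares are positive, then for every $\eps>0$ there is an exactly individually rational and exactly weakly strategyproof mechanism that puts weight $1-\eps$ on an efficient assignment (Theorem~\ref{th:main}). It also treats equals equally and is convexly strategyproof in the sense of Balbuzanov \cite{Bal}, so that not even a randomized lie dominates the truth. For arbitrary endowments the incentive property remains exact, and individual rationality holds up to $\eps$ (Corollary~\ref{cor:all}). The market is fixed before $\eps$ is chosen, and it need not be large.

We then prove two lower bounds. Relaxing individual rationality in place of efficiency does not work in general: with two agents and fractionally supplied houses, no constant fraction of the endowments can be guaranteed (Theorem~\ref{th:alpha}). With indifferences, the impossibility does hold with a constant error, already for four agents (Theorem~\ref{th:ties}).

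The closest positive result that we know of concerns voting. Brandt and Lederer \cite{BrLe} construct weakly strategyproof rules for strict preferences that are Condorcet-consistent and approximately ex post efficient. Our proof borrows two classical ideas: providing incentives with small probability, as in virtual implementation \cite{AbMa}, and paying each agent the welfare of the others, as in Groves mechanisms \cite{Gro}. These do not suffice by themselves, since a lie that strictly improves all of an agent's cumulative shares survives every small perturbation. The new ingredient is an individually rational and efficient rule in which the share of a worst house is already as small as the agent can make it. Tiny amounts of that house can then serve as money.

\section{Preliminaries}

\subsection{Model}

There is a set $N$ of $n\ge2$ agents and a set $H$ of $m\ge2$ houses. Agent $i$ owns the amount $e_i(h)\ge0$ of house $h$. All row and column sums of the matrix $e$ are positive. As in \cite{Aziz}, they need not be integers. We call $e$ \emph{positive} if all its entries are positive. An \emph{assignment} is a nonnegative matrix $x$ with the same row and column sums as $e$, and its row $x_i$ is the \emph{allocation} of agent $i$. For $p\in\mathbb R^H$ and $S\subseteq H$ we write $p(S)=\sum_{h\in S}p(h)$. The indicator vector of $S$ is $\one_S$.

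A \emph{profile} $R=(\succsim_1,\dots,\succsim_n)$ lists complete and transitive preferences over $H$. Preferences and reports are strict except in Theorem~\ref{th:ties}. We write them from best to worst. For a given market $(N,H,e)$, a \emph{mechanism} maps profiles to assignments.

\subsection{Properties of allocations and mechanisms}

The \emph{upper sets} of agent $i$ are the empty set and the sets $\{h':h'\succsim_i h\}$ for $h\in H$. We write $x_i\succsim_i^{SD}y_i$ if $x_i(S)\ge y_i(S)$ for all her upper sets $S$, and $x_i\succ_i^{SD}y_i$ if in addition one of these inequalities is strict. A utility vector $u\in\mathbb R^H$ is \emph{consistent} with $\succsim_i$ if $u(h)\ge u(h')$ holds exactly when $h\succsim_i h'$. For such a vector, $x_i\succ_i^{SD}y_i$ implies $u\cdot x_i>u\cdot y_i$.

\begin{itemize}
\item An assignment $x$ is \emph{SD-efficient} if no assignment $y$ \emph{dominates} it, that is, satisfies $y_i\succsim_i^{SD}x_i$ for all $i$ and $y_i\succ_i^{SD}x_i$ for some $i$.
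\item It is \emph{$\alpha$-IR} if $x_i(S)\ge\alpha e_i(S)$ for every agent $i$ and each of her upper sets $S$. The case $\alpha=1$ is \emph{SD-individual rationality (SD-IR)}.
\item It \emph{treats equals equally} if agents with the same endowment and the same preference have the same allocation.
\item It is \emph{$\eps$-close} to $y$ if $|x_i(S)-y_i(S)|\le\eps$ for all $i\in N$ and $S\subseteq H$.
\end{itemize}
A mechanism has one of the first three properties if all its outcomes do. A \emph{misreport} of $i$ at $R$ is a profile $R'\ne R$ that differs from $R$ only in the preference of $i$.
\begin{itemize}
\item A mechanism $f$ is \emph{weakly SD-strategyproof} if $f_i(R')\succ_i^{SD}f_i(R)$ never holds for a misreport $R'$ of $i$ at $R$.
\item It is \emph{convexly strategyproof} \cite{Bal} if for all $R$ and $i$ there is a $u$ consistent with $\succsim_i$ such that $u\cdot f_i(R')\le u\cdot f_i(R)$ for every misreport $R'$ of $i$ at $R$. This implies weak SD-strategyproofness.
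\end{itemize}

\begin{example}[The conflict of \cite{Aziz} in a positive market]\label{ex}
Let $H=\{a,b,c\}$ and
\[
e=\begin{pmatrix}3&3&1\\1&1&2\end{pmatrix},\qquad \succsim_1:\ c,a,b\qquad \succsim_2:\ a,b,c.
\]
The SD-IR and SD-efficient assignments are
\[
\begin{pmatrix}3-\lambda&1+\lambda&3\\1+\lambda&3-\lambda&0\end{pmatrix},\qquad 0\le\lambda\le2.
\]
By reporting $a,c,b$, agent $1$ forces $\lambda=0$. By making the same report, agent $2$ forces $\lambda=2$. So one of them can always manipulate. However, the lie of agent $2$ does not reduce her share of her worst house $c$. If we choose $\lambda=0$, an arbitrarily small penalty in $c$ stops this lie from being an SD-improvement.
\end{example}

\section{The results}

\subsection{An arbitrarily small loss suffices}

\begin{theorem}\label{th:main}
Let preferences be strict, let $e$ be positive, and let $0<\eps<1$. There is an SD-IR and convexly strategyproof mechanism $f$ that treats equals equally and has the form
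\[
f(R)=(1-\eps)\,x(R)+\eps\,z(R),
\]
where $x(R)$ is an SD-IR and SD-efficient assignment and $z(R)$ is an assignment.
\end{theorem}

\begin{proof}
We construct $x$ in Steps 1 and 2 and $z$ in Steps 3 and 4, and we verify the incentives in Step 5. The constants $K,C,\delta,\eta$ are chosen in this order and do not depend on the profile. Unprimed objects refer to a profile $R$, and primed objects to a profile $R'$.

\medskip\noindent\textbf{Step 1: the unavoidable shares of worst houses.}
Call a set \emph{common} if it is an upper set of every agent. The common sets form a chain from $\emptyset$ to $H$. The differences between consecutive common sets are the \emph{blocks}, and $r$ denotes their number. An assignment $y$ is \emph{balanced} if $y_j(S)=e_j(S)$ for all agents $j$ and all common sets $S$. Every SD-IR assignment is balanced, because the inequalities $y_j(S)\ge e_j(S)$ sum to an equality.

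For a block $B$, let $w_j^B$ be the worst house of agent $j$ in $B$, and let
\[
T_j^B=\{h\in H:h\succ_j w_j^B\}.
\]
The set $T_j^B\cup\{w_j^B\}$ is common, so every balanced $y$ satisfies
\begin{equation}\label{eq:bal}
y_j(T_j^B)+y_j(w_j^B)=e_j(T_j^B)+e_j(w_j^B).
\end{equation}
For $w\in B$ put $N_w=\{j:w_j^B=w\}$ and $L_j(w)=\{h\in B:w\succ_j h\}$, and define
\[
E_w=\sum_{j\in N_w}e_j(w),\qquad A_w=\sum_{j\notin N_w}e_j(L_j(w)),\qquad \theta_w=\max\Big\{0,\,1-\frac{A_w}{E_w}\Big\}.
\]
We use $\theta_w$ only when $N_w\neq\emptyset$, in which case $E_w>0$.

\begin{claim}\label{cl:quota}
(a) Let $N_w\ne\emptyset$. If $y$ is balanced and $y_j\succsim_j^{SD}e_j$ for all $j\notin N_w$, then $\sum_{j\in N_w}y_j(w)\ge\theta_wE_w$.

(b) Some SD-IR assignment $y$ has $y_j(w)=\theta_we_j(w)$ for all $w$ and all $j\in N_w$.
\end{claim}

For (a), let $S$ be the smallest common set containing $w$, and let $j\notin N_w$. The set $\{w\}\cup L_j(w)$ is obtained from $S$ by removing an upper set of $j$. Hence
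\[
y_j(w)\le y_j(\{w\}\cup L_j(w))\le e_j(w)+e_j(L_j(w)).
\]
Summing over $j\notin N_w$ shows that at least $E_w-A_w$ of $w$ is left for $N_w$.

For (b), we treat each block $B$ separately. An agent outside $N_v$ ranks her worst house of $B$ below $v\in B$, so
\begin{equation}\label{eq:A}
A_v\ge\sum_{h\in B\setminus\{v\}}E_h\qquad\text{for all }v\in B.
\end{equation}
Let $w$ maximize $E_w$ over $B$, and let $F=\sum_{v\in B\setminus\{w\}}E_v$.

Suppose that $E_w\le F$. By \eqref{eq:A}, all the numbers $\theta_v$ of this block are zero. On a circle of length $E_w+F$, give each agent $j$ a half-open arc of length $e_j(w_j^B)$ that represents her share of $w_j^B$. Place the arcs of each house consecutively. No house covers more than half of the circle, so antipodal points belong to different houses. Each agent gives up her own arc and takes the antipodal arc. This replaces all of her worst house by better houses of $B$.

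Suppose instead that $E_w>F$. By \eqref{eq:A}, $\theta_v=0$ for $v\ne w$, and $t=\min\{E_w,A_w\}$ lies in $[F,A_w]$. The agents $j\notin N_w$ can therefore form a pool of size $t$ from their endowments of the sets $L_j(w)$, in such a way that the pool includes all their shares of their own worst houses in $B$. Each of them receives as much of $w$ as she contributes. Each $j\in N_w$ supplies $te_j(w)/E_w$ of $w$ and takes the fraction $e_j(w)/E_w$ of the pool. She is left with $\theta_we_j(w)$ of $w$. Every agent trades only for better houses, which proves the claim.

\medskip\noindent\textbf{Step 2: the efficient rule.}
Let $Q$ be the polytope of SD-IR assignments $y$ such that, for each $w$, the ratio $y_j(w)/e_j(w)$ is the same for all $j\in N_w$. By Claim~\ref{cl:quota}, each of these ratios is at least $\theta_w$, and some point of $Q$ attains all the bounds at once. By \eqref{eq:bal}, a point $y\in Q$ therefore maximizes $\Phi(y)=\sum_j\sum_By_j(T_j^B)$ over $Q$ if and only if
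\begin{equation}\label{eq:quota}
y_j(w)=\theta_we_j(w)\qquad\text{for all $w$ and all $j\in N_w$}.
\end{equation}

Let $b_j(h)$ be the Borda score of $h$, the number of houses that $j$ ranks below $h$. Define the consistent utility vector
\[
v_j=b_j+K\sum_B\one_{T_j^B}.
\]
There are finitely many profiles, and each polytope $Q$ has finitely many vertices. So we can fix $K>0$ such that, at every profile, every maximizer of $\sum_jv_j\cdot y_j$ over $Q$ also maximizes $\Phi$. Let $x=x(R)$ be the unique maximizer of least Euclidean norm. It is SD-IR and satisfies \eqref{eq:quota}.

The assignment $x$ is also SD-efficient. Suppose that $y$ dominates it. Then $y$ is SD-IR, and \eqref{eq:bal} gives $y_j(w)\le x_j(w)=\theta_we_j(w)$ for all $w$ and $j\in N_w$. By Claim~\ref{cl:quota}(a) these are equalities. Thus $y$ lies in $Q$ and has a larger objective value than $x$, a contradiction.

\begin{claim}\label{cl:worst}
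Let $R'$ be a misreport of $i$ at $R$ under which all common sets of $R$ remain common. Then $x'_i(T_i^B)\le x_i(T_i^B)$ for every block $B$ of $R$.
\end{claim}

Let $w=w_i^B$. The assignment $x'$ is balanced with respect to $R$, and the agents outside $N_w$ have not changed their reports. Claim~\ref{cl:quota}(a) gives
\begin{equation}\label{eq:sum}
\sum_{j\in N_w}x'_j(w)\ge\theta_wE_w.
\end{equation}
We show that $x'_j(w)\le\theta_we_j(w)$ for every $j\in N_w\setminus\{i\}$. Suppose that there is such an agent $j$. The set $B$ is a union of blocks of $R'$; let $B'$ be the lowest of them. Every agent other than $i$ has the same worst house in $B'$ as in $B$. Hence $w\in B'$ and $N_w\setminus\{i\}\subseteq N'_w\subseteq N_w$, so that $E'_w\le E_w$. Moreover $L'_k(w)=L_k(w)$ for all $k\ne i$, and $i$ contributes nothing to $A_w$, so that $A'_w\ge A_w$. It follows that $x'_j(w)=\theta'_we_j(w)\le\theta_we_j(w)$.

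Now \eqref{eq:sum} yields $x'_i(w)\ge\theta_we_i(w)=x_i(w)$, and the claim follows from \eqref{eq:bal}.

\medskip\noindent\textbf{Step 3: the payments.}
Fix $R$ and $i$. Let $Q^i$ be defined like $Q$, but without the individual rationality constraints of agent $i$. By linear programming duality, there are multipliers $\lambda_S\ge0$, one for each upper set $S$ of $i$, such that $x$ maximizes
\begin{equation}\label{eq:dual}
u^0\cdot y_i+\sum_{j\ne i}v_j\cdot y_j\quad\text{over }Q^i,\qquad\text{where } u^0=v_i+\sum_S\lambda_S\one_S.
\end{equation}
Fix one such $u^0=u^0_{R,i}$ for each pair $(R,i)$. It is a nonnegative combination of indicators of upper sets of $i$. Because of the term $b_i$, every upper set other than $\emptyset$ and $H$ has coefficient at least $1$.

Let $W_i(R)=\sum_{j\ne i}v_j\cdot x_j\ge0$. Choose $C\ge0$ such that
\[
C\ge u^0_{R,i}\cdot x_i(R')+W_i(R')\qquad\text{for all $R$, $R'$ and $i$}.
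\]
The \emph{payment} to agent $i$ at $R$ is
\[
\rho_i=W_i(R)+C(m-r)\ge0.
\]
Call a misreport of $i$ at $R$ \emph{mild} if all common sets of $R$ and all the sets $T_i^B$ are upper sets of the reported preference.

\begin{claim}\label{cl:groves}
Every mild misreport satisfies $u^0\cdot x'_i+\rho'_i\le u^0\cdot x_i+\rho_i$.
\end{claim}

All common sets remain common, so $r'\ge r$. If $r'>r$, the left side is at most $C+C(m-r')\le C(m-r)$, which is at most the right side. If $r'=r$, the blocks are unchanged, and so is each agent's worst house in each block. Hence the sets $N_w$ and the vectors $v_j$ for $j\ne i$ are unchanged. In particular $x'\in Q^i$, and the claim follows from \eqref{eq:dual}.

\medskip\noindent\textbf{Step 4: the perturbation.}
We use two matrices whose row and column sums are zero. The first has rows\footnote{Probabilities that are linear in scores are a standard source of strategyproof rules \cite{Bar}. A similar rule with bonuses and penalties is used for fair division in \cite{MTW}.}
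\[
D_j=\sum_{k\ne j}(b_j-b_k).
\]
Among the sets of a given size, the integer $b_k(S)$ is largest exactly when $S$ is an upper set of $k$, and the largest value does not depend on $k$. This has two consequences.
\begin{itemize}
\item[(D1)] For an upper set $S$ of $j$, we have $D_j(S)=0$ if $S$ is common, and $D_j(S)\ge1$ otherwise.
\item[(D2)] If $i$ misreports and $S$ is one of her true upper sets, then $D'_i(S)-D_i(S)$ is $0$ if $S$ is an upper set of her report, and is at most $-1$ otherwise.
\end{itemize}

The second matrix $G$ makes the payments. Call a block \emph{large} if it has at least three houses. The agents do not all have the same worst house in a large block $B$, since otherwise $T_j^B$ would be a common set that splits $B$. So for each agent $j$ there is a pair $(k,h)$ with $w_k^B\ne w_j^B$ and $h\in B\setminus\{w_j^B,w_k^B\}$. Consider the net trade in which $j$ gives $\rho_j$ units of $w_j^B$ to $k$ in return for $\rho_j$ units of $h$. It leaves the partner's share of her own worst house $w_k^B$ untouched. Average this trade over all such pairs $(k,h)$, and let $G$ be the sum of the averages over all agents $j$ and all large blocks $B$. Then $G_j(S)=0$ for every common set $S$, and
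\begin{equation}\label{eq:G}
G_j(T_j^B)=\begin{cases}\rho_j&\text{if $B$ is large,}\\0&\text{otherwise.}\end{cases}
\end{equation}

Since $e$ is positive, we can fix $\delta>0$ such that $e+\delta D$ is positive at every profile. Put
\[
z=e+\delta D+\eta G,\qquad f=(1-\eps)x+\eps z.
\]
For all sufficiently small $\eta>0$, at every profile, $z$ is an assignment and $\eta|G_j(S)|<\delta$ for all $j$ and $S$. By (D1), $f$ is then SD-IR, and
\begin{equation}\label{eq:strict}
f_j(S)>e_j(S)\quad\text{for every upper set $S$ of $j$ that is not common.}
\end{equation}
Every step in the definition of $f$ is symmetric in agents with the same endowment and report, so $f$ treats equals equally.

\medskip\noindent\textbf{Step 5: incentives.}
Fix $R$ and $i$. Let $\ell$ be the number of large blocks of $R$, or $1$ if there are none. Put
\[
\tau=\sum_B\one_{T_i^B},\qquad \sigma=\sum_{S\text{ common}}\one_S,\qquad u=u^0+\frac{1-\eps}{\eps\eta\ell}\,\tau+M\sigma,
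\]
where $M\ge0$ is chosen last. The vector $u$ is consistent with $\succsim_i$. For a misreport $R'$ of $i$, write $\Delta f=f'_i-f_i$, and define $\Delta x$, $\Delta D$, $\Delta G$ and $\Delta\rho$ in the same way. Then
\[
\Delta f=(1-\eps)\Delta x+\eps\delta\,\Delta D+\eps\eta\,\Delta G.
\]
We show that $u\cdot\Delta f<0$. Note that $u^0$, $\Delta x$, $\Delta D$ and $\Delta G$ do not depend on $\eta$.

\smallskip\emph{Case 1: the misreport is mild.}
Both outcomes are balanced with respect to $R$, so $\sigma\cdot\Delta f=0$. Claim~\ref{cl:worst} gives $\tau\cdot\Delta x\le0$, and (D2) gives $\tau\cdot\Delta D=0$. The profile $R$ has a large block, since otherwise a mild misreport would preserve all upper sets of $i$.

Let $B$ be a block of $R$, and let $B'$ be the lowest block of $R'$ inside $B$. The reported worst house of $i$ in $B'$ is $w_i^B$, and the set of houses reported above it is $T_i^B$. By \eqref{eq:G}, $G'_i(T_i^B)$ equals $\rho'_i$ if $B'$ is large and $0$ otherwise. Since $B'$ can be large only if $B$ is, and since $\rho'_i\ge0$, we get $\tau\cdot\Delta G\le\ell\,\Delta\rho$.

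Finally, some true upper set of $i$ is not an upper set of her report, so (D2) gives $u^0\cdot\Delta D\le-1$. Using Claim~\ref{cl:groves}, we obtain
\begin{align*}
u\cdot\Delta f&\le(1-\eps)(u^0\cdot\Delta x+\Delta\rho)-\eps\delta+\eps\eta\,u^0\cdot\Delta G\\
&\le-\eps\delta+\eps\eta\,u^0\cdot\Delta G.
\end{align*}
This is negative for all sufficiently small $\eta$.

\smallskip\emph{Case 2: all common sets remain common, but the misreport is not mild.}
As before, $\sigma\cdot\Delta f=0$ and $\tau\cdot\Delta x\le0$. Now some $T_i^B$ is not an upper set of the report, so $\tau\cdot\Delta D\le-1$. Hence
\[
u\cdot\Delta f\le e_i(H)\max_hu^0(h)+\frac{1-\eps}{\ell}\Big(\tau\cdot\Delta G-\frac{\delta}{\eta}\Big),
\]
which is again negative for all sufficiently small $\eta$.

There are finitely many triples $(R,i,R')$. We fix one $\eta>0$ that meets the requirements of Step 4 and of Cases 1 and 2 for all of them. None of these requirements involves $M$.

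\smallskip\emph{Case 3: some common set of $R$ is not common at $R'$.}
Every common set $S$ of $R$ is still an upper set of each $j\ne i$, so $f'_j(S)\ge e_j(S)$. Therefore $f'_i(S)\le e_i(S)=f_i(S)$. By \eqref{eq:strict}, the inequality is strict when $S$ is not common at $R'$. Thus $\sigma\cdot\Delta f<0$, and for large $M$ we have $u\cdot\Delta f<0$ for each of the finitely many misreports of this kind.

Hence $f$ is convexly strategyproof.
\end{proof}

Zero shares can be handled at an arbitrarily small cost in individual rationality. The following corollary applies, in particular, to the market used in \cite{Aziz}.

\begin{corollary}\label{cor:all}
Let preferences be strict, let $e$ be arbitrary, and let $0<\eps<1$. There is a convexly strategyproof and $(1-\eps)$-IR mechanism that treats equals equally and whose outcome at every profile is $\eps$-close to an SD-IR and SD-efficient assignment.
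\end{corollary}

\begin{proof}
The matrix $\bar e$ with entries $\bar e_i(h)=e_i(H)\sum_je_j(h)/\sum_je_j(H)$ is a positive assignment. For $0<t<1$, the endowment $e^t=(1-t)e+t\bar e$ is therefore positive and has the same set of assignments as $e$. Agents with equal rows in $e$ have equal rows in $e^t$. Let $f^t=(1-t)x^t+tz^t$ be the mechanism of Theorem~\ref{th:main} for $e^t$ with parameter $t$. It is convexly strategyproof, treats equals equally, and is $(1-t)$-IR for $e$.

Choose a sequence $t\to0$ along which $x^t(R)$ converges for each of the finitely many profiles $R$. The limit $x^*(R)$ is SD-IR for $e$. It is also SD-efficient. Indeed, if $y$ dominated it, then for small $t$ in the sequence the matrix $x^t(R)+\frac12(y-x^*(R))$ would be nonnegative, and would be an assignment that dominates $x^t(R)$. Since $f^t(R)$ also converges to $x^*(R)$, every sufficiently small $t$ in the sequence gives the required mechanism.
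\end{proof}

\subsection{Lower bounds}

We first show that the loss in Theorem~\ref{th:main} cannot in general be shifted from efficiency to individual rationality. Related impossibilities for agents who consume several objects were proved under symmetry axioms by Aziz and Kasajima \cite{AzKa} and for deterministic truthful mechanisms by Amanatidis et al.\ \cite{ABCM}.

\begin{theorem}\label{th:alpha}
Consider two agents with strict preferences and $2q$ houses, where each agent owns $1/(2q)$ units of every house. If a mechanism is SD-efficient, weakly SD-strategyproof and $\alpha$-IR, then $\alpha<4/q$. Such a mechanism exists for $\alpha=1/(3q)$.
\end{theorem}

\begin{proof}
Rescale so that each house has supply $1$ and each agent receives $q$ units. If the agents rank a set of houses in opposite orders, then in any SD-efficient assignment agent $1$ holds an \emph{initial segment} of that set: some of her best houses entirely, part of the next one, and nothing else. Otherwise a swap would benefit both agents.

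Split $H$ into sets $U$ and $L$ of size $q$. In profile $R^0$, both agents rank $U$ above $L$, and their orders are opposite within each set. By symmetry we may assume that agent $1$ receives at most $q/2$ units of $U$. Let $F\subseteq U$ consist of the houses that she receives entirely, and let $V=U\setminus F$. Then $|V|\ge q/2$, and she receives $t_0<1$ units of $V$. Keep each agent's order within $F$, $V$ and $L$ fixed, and consider the profiles
\begin{align*}
R^0&:&\succsim_1&:\ F,V,L&\succsim_2&:\ V,F,L\\
R^1&:&\succsim_1&:\ F,V,L&\succsim_2&:\ V,L,F\\
R^2&:&\succsim_1&:\ V,F,L&\succsim_2&:\ V,L,F.
\end{align*}
For $0\le t\le|V|$, let $y(t)$ be the assignment that gives agent $1$ all of $F$, the initial segment of $V$ of size $t$, and the initial segment of $L$ of size $|V|-t$. The outcome at $R^0$ is $y(t_0)$.

Suppose that agent $2$ held part of $F$ at $R^1$ or $R^2$. By efficiency, agent $1$ would hold nothing of $L$, and hence all of $U$, a contradiction. So these two outcomes have the form $y(t_1)$ and $y(t_2)$. At $R^1$, agent $1$ strictly SD-prefers larger values of $t$, and agent $2$ strictly SD-prefers smaller values. Weak SD-strategyproofness at $R^1$ gives $t_2\le t_1\le t_0<1$. At $R^2$ the set $V$ is an upper set of agent $1$, so $t_2\ge\alpha|V|/2\ge\alpha q/4$. Hence $\alpha<4/q$.

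For the second statement, give agent $2$ the set $T$ of her $q$ best houses, and give agent $1$ the rest. Let $g$ be the best house of agent $1$ in $T$, and let $l$ be her worst house outside $T$. If $g\succ_1l$, the agents swap $1/3$ of $g$ for $1/3$ of $l$. Each agent receives at least $1/3$ of her top house, so the mechanism is $1/(3q)$-IR.

The report of agent $1$ only selects a swap or no swap, and the truth selects the best option for every consistent utility. A lie of agent $2$ has no effect unless it changes $T$. In that case it lowers her share of the true set $T$ from at least $q-1/3$ to at most $q-2/3$. So the mechanism is weakly SD-strategyproof.

If there is no swap, agent $2$ has her unique best allocation, and the outcome is SD-efficient. If there is a swap, suppose that a dominating assignment changes the allocation of agent $1$ by $d\ne0$. Then $d(T)\le0$, since agent $2$ is not harmed. Feasibility gives $d\ge0$ on $T\setminus\{g\}$ and $d\le0$ outside $T\cup\{l\}$. For $u$ consistent with $\succsim_1$ we get $u\cdot d\le(u(g)-u(l))\,d(T)\le0$. But preferences are strict, so a nonzero change that is a weak SD-improvement has $u\cdot d>0$, a contradiction.
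\end{proof}

Next we show that Corollary~\ref{cor:all} needs strict preferences. Indifferences are known to obstruct weak strategyproofness in assignment without endowments as well \cite{KaSe}. The proof adapts the two manipulations of \cite{Aziz} to agents with only two indifference classes, for whom small penalties have no force.

\begin{theorem}\label{th:ties}
Let indifferences be allowed, and let $\eps<1/8$. There is a market with four agents, four houses and a doubly stochastic endowment in which no weakly SD-strategyproof mechanism is, at every profile, $\eps$-close to an SD-IR and SD-efficient assignment.
\end{theorem}

\begin{proof}
Let $H=\{a,b,c,d\}$ and
\[
e=\begin{pmatrix}1/2&1/2&0&0\\0&0&1/2&1/2\\1/2&1/2&0&0\\0&0&1/2&1/2\end{pmatrix},\qquad
\begin{aligned}
\succsim_1&:\ \{a,c\},\{b,d\}\\
\succsim_2&:\ \{a,d\},\{b,c\}\\
\succsim_3&:\ a,b,c,d\\
\succsim_4&:\ d,c,a,b.
\end{aligned}
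\]
Suppose that such a mechanism exists. Every SD-IR assignment $y$ has $y_3(a)\ge1/2$ and $y_4(\{c,d\})=1$, so $y_1(\{a,c\})+y_2(\{a,d\})\le3/2$. The mechanism therefore gives agent $1$ or agent $2$ at most $3/4+\eps$ of her top class.

Let agent $1$ report $a,c,b,d$. In an SD-IR assignment, agents $1$ and $3$ each get $1/2$ of $a$, and then agents $2$ and $4$ each get $1/2$ of $d$. Agent $3$ also gets $1/2$ of $b$, and agent $4$ also gets $1/2$ of $c$. The remaining halves of $b$ and $c$ go to agents $1$ and $2$. Agent $2$ is indifferent between them, so SD-efficiency gives the half of $c$ to agent $1$.

Let agent $2$ instead report $d,a,c,b$. In an SD-IR assignment, agents $2$ and $4$ each get $1/2$ of $d$ and nothing of $b$, and agent $4$ gets $1/2$ of $c$. Agents $1$ and $3$ can each take at most $1/2$ of $b$, so each takes exactly $1/2$, and agent $3$ gets $1/2$ of $a$. The remaining halves of $a$ and $c$ go to agents $1$ and $2$. Agent $1$ is indifferent between them, so SD-efficiency gives the half of $a$ to agent $2$.

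In both cases, every SD-IR and SD-efficient assignment gives the liar a whole unit of her true top class. The mechanism thus gives her at least $1-\eps>3/4+\eps$ of it. For one of the two agents this is a strict SD-improvement.
\end{proof}

We close with two remarks on the scope of the results. First, the utility vector in Step 5 depends on the profile and has very uneven gaps. Theorem~\ref{th:main} excludes lies that are profitable for all consistent utilities, which is the notion of manipulation in \cite{Aziz}. It does not bound the gain of an agent with a given utility. Second, two cases with strict preferences are not settled here: whether Theorem~\ref{th:main} holds with exact SD-IR when some endowment shares are zero, and whether exact SD-efficiency and weak SD-strategyproofness are compatible with $(1-\eps)$-IR when the endowment is doubly stochastic.

\end{document}
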